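# Strong Consistency of Initial Sequence Estimators for Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Initial sequence estimators (Geyer, 1992) are a standard, tuning-free way to compute standard errors and effective sample sizes in Markov chain Monte Carlo. They are known to be asymptotically conservative, but whether they converge almost surely to the true asymptotic variance has remained open. We prove that the initial *monotone* and *convex* sequence estimators are strongly consistent for every reversible Harris ergodic chain, every square-integrable function, and every starting point. No mixing rate and no higher moment are required. We obtain the same conclusion for the initial *positive* sequence estimator under one further condition, which every geometrically ergodic chain satisfies. The analysis rests on two results of independent interest. First, Bartlett variance estimates obey a strong law that is uniform in the bandwidth, which we derive from a uniform martingale bound specific to reversible chains. Second, Geyer's truncation lag is almost surely $o(\sqrt n)$ whenever the asymptotic variance is finite.

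## 1 Introduction

Markov Chain Monte Carlo (MCMC) is a basic computational tool of Bayesian learning. A sampler produces a dependent trajectory, and the average of a function along it estimates a posterior expectation. The accuracy of this average is governed by the *asymptotic variance* $\sigma^2$, which has to be learned from the same trajectory.

We study the three *initial sequence estimators* of $\sigma^2$ introduced by Geyer (1992). They add up empirical autocovariances until a positivity property of reversible chains is first violated. Geyer proved that their limit inferior is almost surely at least $\sigma^2$. Berg and Song (2023) point out that almost sure convergence is not known, and Banerjee and Vats (2024, Section 2.1) state it as an open question. The obstacle is that the number of terms is selected by the noise in the terms themselves, and the selection keeps positive terms only.

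**Motivating Example.** Probabilistic programming systems such as Stan (Carpenter et al., 2017; Vehtari et al., 2021) report an effective sample size computed with a variant of the monotone estimator. Users commonly keep sampling until this number is large enough, so the run length is random. The standard validity theorem for such stopping rules (Glynn and Whitt, 1992) asks for a *strongly* consistent variance estimator. Convergence in probability along deterministic run lengths does not suffice.

**Original Contributions.** For reversible Harris ergodic chains, we establish the following results.

- We prove a uniform martingale bound over an ordered parameter set. It yields a strong law for Bartlett estimates that is *uniform in the bandwidth*, assuming only $\sigma^2<\infty$ (Section 4).
- Under the same assumption, the truncation lag is almost surely $o(\sqrt n)$ (Section 5).
- The monotone and convex estimators are *strongly consistent for every square-integrable function*. So is the positive estimator under an additional assumption, which covers all geometrically ergodic chains (Section 6).

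All proofs are in Appendix A.

## 2 Problem Formulation

**Reversible Samplers.** Let $(X_t)$ be a Markov chain on a countably generated state space, with kernel $P$ and invariant law $\pi$.

**Assumption 1** (Reversibility and ergodicity). *The kernel $P$ is self-adjoint on $L^2(\pi)$. The chain is Harris ergodic, i.e., $\|P^k(x,\cdot)-\pi\|_{\rm TV}\to0$ for every $x$.*

Let $f\in L^2(\pi)$ be non-constant. The estimators are invariant under adding a constant to $f$, so we take $\pi(f)=0$. We write $Y_t=f(X_t)$, $S_k=\sum_{0\le t<k}Y_t$, and
$$\gamma_k=\mathbb E_\pi[Y_0Y_k],\qquad \Gamma_k=\gamma_{2k}+\gamma_{2k+1}.$$
Under Assumption 1, the spectral measure $\varrho$ of $f$ is carried by $(-1,1)$, and $\Gamma_k=\int\lambda^{2k}(1+\lambda)\,d\varrho$. Hence $(\Gamma_k)$ is non-negative, non-increasing, convex, and tends to zero. The asymptotic variance is
$$\sigma^2=-\gamma_0+2\sum_{k\ge0}\Gamma_k=\int\frac{1+\lambda}{1-\lambda}\,d\varrho\in(0,\infty].$$

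**Learning Problem.** We observe $Y_0,\dots,Y_{n-1}$. An estimator is *strongly consistent* if it converges to $\sigma^2$ almost surely. In Sections 3–6, "almost surely" always means for every law of $X_0$.

**Absolute Summability.** The next condition is used for the positive estimator only.

**Assumption 2.** *The functions $f$ and $|f|$, and all indicator functions, have finite asymptotic variance.*

A reversible geometrically ergodic chain has a spectral gap (Roberts and Rosenthal, 1997), so it satisfies Assumption 2 for every $f\in L^2(\pi)$. By the usual covariance inequality (see Jones, 2004), Assumption 2 also holds if $f\in L^{2+\delta}(\pi)$ and the strong mixing coefficients satisfy $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$.

## 3 Estimators

Let $\bar Y=S_n/n$. The empirical autocovariances, their pair sums, and the *truncation lag* are
$$\hat\gamma_k=\frac1n\sum_{0\le t<n-k}(Y_t-\bar Y)(Y_{t+k}-\bar Y),\qquad \hat\Gamma_k=\hat\gamma_{2k}+\hat\gamma_{2k+1},\qquad M_n=\min\{k\ge0:\hat\Gamma_k\le0\}.$$

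**Initial Sequence Estimators.** Each estimator has the form $-\hat\gamma_0+2\sum_{k<M_n}\Gamma_k^\bullet$:

- the *positive* estimator $\hat\sigma^2_{\rm pos}$ uses $\hat\Gamma_k$;
- the *monotone* estimator $\hat\sigma^2_{\rm mon}$ uses $\Gamma^{\rm mon}_k=\min_{j\le k}\hat\Gamma_j$;
- the *convex* estimator $\hat\sigma^2_{\rm cvx}$ uses the greatest convex minorant of $(\Gamma_0^{\rm mon},\dots,\Gamma_{M_n-1}^{\rm mon},0)$.

Thus $\hat\sigma^2_{\rm cvx}\le\hat\sigma^2_{\rm mon}\le\hat\sigma^2_{\rm pos}$. One direction of consistency is classical.

**Lemma 3.1** (Geyer, 1992). *Under Assumption 1, $\liminf_n\hat\sigma^2_{\rm cvx}\ge\sigma^2$ almost surely.*

**Window Averages.** For the other direction, we use the Bartlett estimate and its analogue for pair sums:
$$B_n(m)=\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)\hat\gamma_{|k|},\qquad A_n(h)=-\hat\gamma_0+2\sum_{k<h}\Big(1-\frac kh\Big)\hat\Gamma_k .$$
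Comparing coefficients gives
$$A_n(h)-B_n(2h)=\frac1h\sum_{k<h}\hat\gamma_{2k+1}.\tag{1}$$

**Lemma 3.2** (Extrapolation). *If $M_n\ge2$ and $h=\lfloor M_n/2\rfloor$, then $\hat\sigma^2_{\rm mon}\le5A_n(2h)-4A_n(h)$.*

The right-hand side averages the partial sums $-\hat\gamma_0+2\sum_{k<j}\hat\Gamma_k$ over $j\in(0,h]$ and over $j\in(h,2h]$, and extends the line through the two averages. Metelli et al. (2022) and Mussi et al. (2024) use this two-window extrapolation to bound a concave reward curve from above. Here the window $h$ is random, so we need to control all windows at once.

## 4 Uniform Convergence over Bandwidths

**A Uniform Martingale Bound.** For a function $\varphi$ on an ordered set, define
$$V_3(\varphi)=\sup_{y_0<y_1<\cdots}\Big(\sum_i|\varphi(y_{i+1})-\varphi(y_i)|^3\Big)^{1/3},\qquad \|\varphi\|_*=\sup|\varphi|+V_3(\varphi).$$
Note that $\|\varphi\psi\|_*\le\|\varphi\|_*\|\psi\|_*$. The symbol $\lesssim$ hides universal constants.

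Consider a Markov chain $(Z_i)_{i\ge0}$ with a cemetery state $\partial$, and let $T=\min\{i:Z_i=\partial\}$ be its lifetime. Step $i$ produces $Z_{i+1}$ and a function $W_i:\{1,\dots,q\}\to\mathbb R$. Given the past $\mathcal F_i$, this pair is drawn from a fixed kernel evaluated at $Z_i$. We take $W_i=0$ for $i\ge T$.

**Theorem 4.1.** *Suppose that $\mathbb ET<\infty$ and that the sub-Markov kernel $\Pi$ of $(Z_i)$ is self-adjoint with respect to the occupation measure $\mu=\sum_i\mathbb P(Z_i\in\cdot\,,\,i<T)$. If $\mathbb E[W_i\mid\mathcal F_i]=0$ and $\mathbb E[\|W_i\|_*^2\mid\mathcal F_i]\le1$, then*
$$\mathbb E\max_y\Big|\sum_{i\ge1}W_i(y)\Big|\lesssim\mathbb E\,(T-1)_+^{44/45}.$$

The bound is sublinear in $T$ and independent of $q$. This is false without self-adjointness. Let $W_i(y)=\pm\frac12\mathbf 1\{y\ge\theta_i\}$ with fair signs, and let the thresholds $\theta_i$ perform a binary search that moves up after a plus and down after a minus. The final point collects every plus and no minus. This is the familiar failure of uniform martingale laws for thresholds (Rakhlin et al., 2015), and Theorem 4.1 shows that reversibility rules it out.

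**Bartlett Estimates.** For a finitely supported sequence $x$, let
$$Q_m(x)=\sum_{a,b}\Big(1-\frac{|a-b|}m\Big)_+x_ax_b=\frac1m\sum_{t\in\mathbb Z}(x_t+\dots+x_{t+m-1})^2 .$$
Then $\sqrt{Q_m}$ is a seminorm bounded by $\|x\|_1$, and $Q_m(x)\to(\sum_t x_t)^2$ as $m\to\infty$. Moreover, $nB_n(m)=Q_m((Y-\bar Y)\mathbf 1_{[0,n)})$.

For a set $\mathcal C$ with $\pi(\mathcal C)>0$, let $\mathbb P_{\mathcal C}$ be the stationary law conditioned on $X_0\in\mathcal C$, and let $\tau=\min\{t\ge1:X_t\in\mathcal C\}$.

**Theorem 4.2** (Excursion envelope). *Under Assumption 1, if $\sigma^2<\infty$, then*
$$\mathcal E=\sup_{m\ge1}\max_{k\le\tau}Q_m(Y\mathbf 1_{[0,k)})$$
*is $\mathbb P_{\mathcal C}$-integrable. In particular, $\mathbb E_{\mathcal C}S_\tau^2<\infty$.*

**Theorem 4.3** (Uniform strong law). *Under Assumption 1, if $\sigma^2<\infty$, then almost surely*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \max_{K\le m\le n/\log^5n}|B_n(m)-\sigma^2|=0.\tag{2}$$

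Consequently, $B_n(\hat m_n)$ is strongly consistent for *any* data-driven bandwidth such that $\hat m_n\le n/\log^5n$ and $\hat m_n\to\infty$ almost surely.

## 5 Bound on the Truncation Lag

To apply Theorem 4.3 at the window selected by the data, we must show that the run of positive terms ends early enough. The reason is that sampling noise accumulates in absolute value.

**Lemma 5.1** (Noise accumulation). *Under Assumption 1, if $\sigma^2<\infty$, there is $c>0$ such that, for every $K\ge1$ and $\varepsilon\in(0,1)$, almost surely*
$$\liminf_{n\to\infty}\sum_{K\le k<\varepsilon\sqrt n}|\hat\Gamma_k|\ge c\,\varepsilon.\tag{3}$$

Before $M_n$, the absolute values can be dropped. The sum is then controlled by a window average, to which large lags contribute almost nothing by Theorem 4.3. This gives the following bound.

**Theorem 5.2.** *Under Assumption 1, if $\sigma^2<\infty$, then $M_n/\sqrt n\to0$ almost surely.*

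## 6 Strong Consistency

**Theorem 6.1** (Monotone and convex estimators). *Under Assumption 1, almost surely,*
$$\hat\sigma^2_{\rm mon}\to\sigma^2\qquad\text{and}\qquad\hat\sigma^2_{\rm cvx}\to\sigma^2 .$$

The hypotheses are those of Geyer's one-sided result. In particular, the chain may mix arbitrarily slowly, and $\sigma^2=\infty$ is allowed. When $\sigma^2<\infty$, the ratio between the estimated effective sample size $n\hat\gamma_0/\hat\sigma^2_{\rm mon}$ and the true one $n\gamma_0/\sigma^2$ tends to one almost surely. This remains true along any random run lengths that tend to infinity almost surely.

**Theorem 6.2** (Positive estimator). *Under Assumptions 1 and 2, $\hat\sigma^2_{\rm pos}\to\sigma^2$ almost surely.*

**Corollary 6.3.** *If the chain satisfies Assumption 1 and is geometrically ergodic, all three estimators are strongly consistent for every non-constant $f\in L^2(\pi)$.*

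The extra assumption in Theorem 6.2 controls the terms just before $M_n$. For the other two estimators, monotonicity does this through Lemma 3.2.

## 7 Related Works

**Initial Sequence Estimators.** Geyer's conservativeness guarantee was extended to multivariate estimators by Kosorok (2000) and Dai and Jones (2017), and to parallel chains by Banerjee and Vats (2024). These guarantees are one-sided. Berg and Song (2023) prove strong consistency of a different shape-constrained estimator. Their theorem assumes geometric ergodicity and a tuning parameter no larger than the spectral gap relevant to $f$. Corollary 6.3 covers the same chains and functions without tuning, and Theorem 6.1 removes geometric ergodicity.

**Lag-Window Estimators.** Strong consistency of Bartlett and related estimators is classically proved for deterministic bandwidths, through strong invariance principles (Damerdji, 1991; Flegal and Jones, 2010). Verifying these principles requires a mixing rate and extra moments. In practice the bandwidth is estimated from the data (Andrews, 1991; Liu et al., 2022). Theorem 4.3 needs neither a rate nor extra moments, and it allows arbitrary dependence of the bandwidth on the data.

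**Techniques.** We use the martingale approximation of Kipnis and Varadhan (1986), in the forward–backward form that goes back to Lyons and Zheng (1988). For general martingales, sums of squared increments can be unbounded along nested partitions (Monroe, 1976), which is why we also need Theorem 4.1. The decoupling step in Lemma 5.1 is that of Costello et al. (2006). The proof of Theorem 6.2 uses the workload estimate of Kingman (1962).

## 8 Discussion and Conclusions

We showed that the monotone and convex initial sequence estimators converge almost surely under the same assumptions that make them conservative. This settles the strong consistency question for these two estimators. For the positive estimator, we settled it under Assumption 2, which includes geometric ergodicity with only a second moment. We do not know whether Assumption 2 can be removed.

## A Proofs and Derivations

The published facts (F1)–(F6) and the auxiliary Lemmas A.1 and A.2 are stated in Appendix A.5.

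**Reduction to Stationarity.** We work with the two-sided stationary chain. For this chain, $\hat\gamma_k\to\gamma_k$ and $\max_{t<n}|Y_t|=o(\sqrt n)$ almost surely. Lemmas A.1 and A.2 also give
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{k\ge K}|\hat\gamma_k|=0.\tag{4}$$
All our almost sure conclusions follow pathwise from these three properties, from (2), from (3) for rational $\varepsilon$, and from (13) below.

Changing finitely many $Y_t$ changes the centered data by a vector of bounded $\ell^1$ norm. Hence it changes $\sqrt{nB_n(m)}$ by $O(1)$ and each $\hat\gamma_k$ by $o(n^{-1/2})$, uniformly in $m$ and $k$. The intersection of the listed properties is therefore a tail event. Since $P^k(x,\cdot)\to\pi$ in total variation, a tail event has the same probability under every initial law. So it suffices to treat the stationary chain.

### A.1 Proofs of Section 3

**Proof of Lemma 3.1.** For $\varepsilon>0$, the sequence $\varphi_k=(\Gamma_k-\varepsilon)_+$ is convex, non-increasing, and finitely supported. For large $n$, we have $\hat\Gamma_k>\varphi_k$ on its support. Then $\varphi_{M_n}=0$, and $\varphi_k\le\Gamma_k^{\rm mon}$ for $k<M_n$. Thus $\varphi$ is a convex minorant, and $\hat\sigma^2_{\rm cvx}\ge-\hat\gamma_0+2\sum_k\varphi_k$. Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

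**Proof of Lemma 3.2.** Let $w_k=5(1-\frac k{2h})_+-4(1-\frac kh)_+$. These weights start at $1$, increase up to $k=h$, decrease to $0$ at $k=2h\le M_n$, and sum to $3h+\frac12\ge M_n$.

The partial sums $\sum_{k<j}(w_k-1)$ therefore first increase and then decrease, and they are non-negative for all $j\le M_n$. Since $\Gamma^{\rm mon}$ is non-negative and non-increasing, summation by parts gives
$$\sum_{k<M_n}\Gamma_k^{\rm mon}\le\sum_{k<M_n}w_k\Gamma_k^{\rm mon}\le\sum_{k<2h}w_k\hat\Gamma_k .$$
Multiply by $2$ and subtract $\hat\gamma_0$. ∎

### A.2 Proofs of Section 4

**Proof of Theorem 4.1.** Fix $N\in\{2,4,8,\dots\}$ and set
$$\vartheta=1-\tfrac1N,\qquad a=\mathbb E\min\{(T-1)_+,N\},\qquad F_i=\sum_{1\le k<i}W_k,\qquad F=F_N .$$
Let $\Omega_N=\{N/2<T\le N\}$. On this event, $F=\sum_{i\ge1}W_i$. We will prove
$$\mathbb E[\max|F|;\,\Omega_N]\lesssim N^{-1/45}a,\tag{5}$$
and summing (5) over $N$ gives the theorem. We use throughout that $\vartheta^N\ge\frac14$, that $\mathbb P(\Omega_N)\le2a/N$, and that $\sum_{1\le i<N}\mathbb P(i<T)\le a$.

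*Step 1: from a maximum to an integral.* Let $\kappa_i$ be the probability measure with distribution function $V_3(W_i|_{[1,y]})^3/V_3(W_i)^3$. If $W_i$ is constant, let it be the point mass at $1$. Since $V_3^3$ is superadditive over adjacent intervals,
$$|W_i(y)-W_i(y')|\le\|W_i\|_*\,\kappa_i(y',y]^{1/3}\qquad(y'\le y).$$
Define the random measure
$$\kappa=\frac{\vartheta^T}N\sum_{0\le i\le T-2}\kappa_i .$$
Its mass is at most $\min\{1,(T-1)_+/N\}$.

Fix $\varepsilon>0$ and $y$, and let $y_0$ be the smallest $y'\le y$ with $\kappa(y',y]\le\varepsilon$. On $\Omega_N$, every $y'\in[y_0,y]$ satisfies $\sum_{i\le T-2}\kappa_i(y',y]\le4N\varepsilon$. By Hölder's inequality,
$$\sum_{i<T}\kappa_i(y',y]^{2/3}\lesssim1+N\varepsilon^{2/3}.$$
If $y_0=1$, choose $y'=1$. Otherwise $\kappa[y_0,y]>\varepsilon$, and we can choose $y'\in[y_0,y]$ with $F(y')^2\le\varepsilon^{-1}\int F^2d\kappa$. Bounding $F(y)-F(y')$ by Cauchy–Schwarz, we obtain on $\Omega_N$
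$$\max F^2\lesssim F(1)^2+(1+N\varepsilon^{2/3})\sum_{1\le i<N}\|W_i\|_*^2+\frac1\varepsilon\int F^2d\kappa.\tag{6}$$

*Step 2: a single step has little influence on $\kappa$.* Let $\nu_i=\mathbb E[\kappa\mid\mathcal F_i]$ and $\Delta_i=\max_y|(\nu_{i+1}-\nu_i)[1,y]|\le1$. We claim that
$$\sum_{i<N}\mathbb E\Delta_i^3\lesssim a/N.\tag{7}$$

Let $\kappa^{(i)}$ be the measure $\kappa$ computed from the trajectory that starts at step $i$. Set
$$G_z=\mathbb E_z\kappa,\qquad \delta_i(y)=\mathbb E\big[\kappa^{(i)}[1,y]\mid\mathcal F_{i+1}\big]-G_{Z_i}[1,y],\qquad b_i=\mathbb E[\vartheta^T\mid\mathcal F_i],$$
with $\delta_i(0)=0$, and $\delta_i=0$ for $i\ge T$. On $\{i<T\}$ we have $\kappa=\vartheta^TN^{-1}\sum_{k<i}\kappa_k+\vartheta^i\kappa^{(i)}$. Hence, for $i<N$,
$$\big|(\nu_{i+1}-\nu_i)[1,y]-\vartheta^i\delta_i(y)\big|\le|b_{i+1}-b_i|.\tag{8}$$

We draw two consequences from (8) and the orthogonality of martingale increments.

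First, both the mass of $\kappa$ and $|\vartheta^T-\vartheta|\mathbf 1\{T\ge1\}$ are at most $\min\{1,(T-1)_+/N\}$, whose second moment is at most $a/N$. Therefore
$$\sum_{i<N}\mathbb E\big[(b_{i+1}-b_i)^2+\delta_i(q)^2\big]\lesssim a/N.\tag{9}$$

Second, let $s_y(z)=\mathbb E_z\delta_0(y)^2$. From every starting state, the martingales in (8) take values in $[0,1]$. Thus $\sum_{i<N}\Pi^is_y\lesssim1$ pointwise. Summing over consecutive blocks of $N$ steps gives
$$Us_y\lesssim1/N\quad\text{pointwise},\qquad\text{where }U=\frac1N\sum_{i\ge0}\vartheta^i\Pi^i .$$

By the Markov property, $G_z\{y\}=Up_y(z)$, where $p_y(z)=\mathbb E_z[\vartheta^T\kappa_0\{y\};\,T\ge2]$. Also,
$$\int\sum_yp_y\,d\mu=\mathbb E\sum_{i\le T-2}\vartheta^{T-i}\le a .$$
We now use self-adjointness, for the only time in this proof:
$$\sum_i\mathbb E\sum_y\big(\delta_i(y)^2+\delta_i(y-1)^2\big)G_{Z_i}\{y\}=\sum_y\langle s_y+s_{y-1},Up_y\rangle_\mu=\sum_y\langle U(s_y+s_{y-1}),p_y\rangle_\mu\lesssim\frac aN.\tag{10}$$

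Finally, let $G,G'$ be sub-probability measures on $\{1,\dots,q\}$, and let $\delta(y)=(G'-G)[1,y]$. Then
$$\max|\delta|^3\le8\delta(q)^2+8\sum_y\big(\delta(y)^2+\delta(y-1)^2\big)G\{y\}.$$
To see this, let $\Delta=\max|\delta|$ be attained at $y^*$. There are three cases.

- If $\delta(y^*)=-\Delta$, consider the points $y\le y^*$ with $G(y,y^*]<\Delta/2$. They have $G$-mass at least $\Delta/2$ and satisfy $\delta(y)\le-\Delta/2$.
- If $\delta(y^*)=\Delta$ and $\delta(q)<\Delta/2$, then $G(y^*,q]>\Delta/2$. The points $y>y^*$ with $G(y^*,y-1]<\Delta/2$ have $G$-mass at least $\Delta/2$ and satisfy $\delta(y-1)\ge\Delta/2$.
- Otherwise $\delta(q)\ge\Delta/2$, and the first term suffices.

Applying this inequality to $\delta_i$, and combining it with (8)–(10), proves (7).

*Step 3: the integral.* For any function $\varphi$,
$$\Big|\int\varphi\,d(\nu_{i+1}-\nu_i)\Big|\le4\|\varphi\|_*\Delta_i^{1/3}.$$
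Indeed, suppose $\|\varphi\|_*=1$ and let $t>0$. Scan from left to right, and update a step function to the current value of $\varphi$ whenever the two differ by more than $t$. The step function is within $t$ of $\varphi$. Its jumps exceed $t$ and their cubes sum to at most $1$, so its total variation is at most $t^{-2}$. Summation by parts bounds the integral by $2t+\Delta_i(1+t^{-2})$. Take $t=\Delta_i^{1/3}$.

Since $\mathbb E\int F_iW_i\,d\nu_i=0$, expanding the square gives
$$\mathbb E\int F^2d\kappa\le a+2\sum_{1\le i<N}\mathbb E\int F_iW_i\,d(\nu_{i+1}-\nu_i)\le a+8\sum_{1\le i<N}\mathbb E\big[\|F_i\|_*\|W_i\|_*\Delta_i^{1/3}\big].$$
The conditional moment assumption gives $\sum_{1\le i<N}\mathbb E\|F_i\|_*^2\|W_i\|_*^2\le N^2a$. Since $\Delta_i=0$ for $i\ge T$, Hölder's inequality and (7) give $\sum_{1\le i<N}\mathbb E\Delta_i^{2/3}\lesssim N^{-2/9}a$. By Cauchy–Schwarz,
$$\mathbb E\int F^2d\kappa\lesssim N^{8/9}a .$$
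Taking $\varepsilon=N^{-1/15}$ in (6) yields $\mathbb E[\max F^2;\Omega_N]\lesssim N^{43/45}a$. Together with $\mathbb P(\Omega_N)\le2a/N$, this proves (5). ∎

**Proof of Theorem 4.2.** We use the notation of Lemma A.1.

*Step 1: reduction to a martingale.* In (15), the increments $(Y_t-Y_{t-1})_{1\le t\le\tau}$ satisfy $Q_m\lesssim\sum_{t=0}^\tau Y_t^2$ for all $m$. Their squared partial sums obey the same bound, which is integrable by (F1).

Under $\mathbb P_{\mathcal C}$, the law of $(X_0,\dots,X_\tau)$ is invariant under reversal, and reversal exchanges $D$ and $\tilde D$. Doob's inequality and (F1) therefore give $\mathbb E_{\mathcal C}\max_{k\le\tau}S_k^2<\infty$. By the window formula for $Q_m$, for $k\le\tau$,
$$Q_m(Y\mathbf 1_{[0,k)})\le Q_m(Y\mathbf 1_{[0,\tau)})+4\max_{j\le\tau}S_j^2 .$$
Using reversal again, together with $\mathbb E_{\mathcal C}D_1^2<\infty$, it remains to bound $\sup_mQ_m(D\mathbf 1_{[2,\tau]})$.

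We pass to exponential weights through the inequality
$$Q_m(x)\le6\sum_{a,b}\exp(-|a-b|/m)\,x_ax_b.\tag{11}$$
To verify it, write $s=\sin^2(\omega/2)$. The Fourier multiplier of $Q_m$ is at most $\min\{m,1/(ms)\}\le(5/m)/(m^{-2}+4s)$. With $\rho=\exp(-1/m)$, the multiplier of the exponential form is
$$\frac{1-\rho^2}{(1-\rho)^2+4\rho s}\ge\frac{0.86/m}{m^{-2}+4s}.$$
We restrict to $m\le q$ and obtain a bound independent of $q$.

*Step 2: a time change.* Let $e=1+v$. Define a continuous-time process $\tilde X$ that visits $X_1,X_2,\dots$ in order. It holds at $X_t$ for an independent exponential time of mean $e(X_t)$, and it is killed on entering $\mathcal C$. Let $\ell$ be its lifetime.

By (F1), its occupation measure is $e\,\pi|_{\mathcal C^c}/\pi(\mathcal C)$, so $\mathbb E\ell<\infty$. Its generator $e^{-1}(\mathbf 1_{\mathcal C^c}P\mathbf 1_{\mathcal C^c}-I)$ is bounded and self-adjoint with respect to this measure.

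Let $\mathcal M$ be the process that jumps by $D_t$ at the transition from $X_{t-1}$ to $X_t$, for $2\le t\le\tau$. It is a martingale whose predictable quadratic variation grows at rate $v/e\le1$ until time $\ell$. In particular, $\mathcal M^*=\sup|\mathcal M|$ satisfies $\mathbb E(\mathcal M^*)^2\le4\mathbb E\ell$.

*Step 3: dyadic decomposition.* Take an independent random dyadic grid on $\mathbb R$. This is a nested family of partitions into intervals of length $\eta\in2^{\mathbb Z}$, each partition being uniformly shifted. Almost surely, any two jump times lie in opposite halves of exactly one grid interval.

For a grid interval $I$ with a jump in each half, let $k$ be the index of the last jump in the left half. Set
$$L_I(m)=\sum_{a\text{ in left half}}\exp\Big(-\frac{k-a}m\Big)D_a,\qquad R_I(m)=\sum_{b\text{ in right half}}\exp\Big(-\frac{b-k}m\Big)D_b,$$
and $W_I=L_IR_I$. For all other intervals, set $W_I=0$. Then
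$$\sum_{2\le a,b\le\tau}\exp(-|a-b|/m)D_aD_b=\sum_{a=2}^\tau D_a^2+2\sum_IW_I(m).$$
The diagonal has mean at most $\mathbb E\ell$.

The weights of $R_I$ are predictable, so $R_I$ is centered given the past at the midpoint of $I$. Next, write $\exp(-j/m)=\int_0^\infty\exp(-s)\mathbf 1\{j\le ms\}\,ds$. This expresses $L_I$ and $R_I$ as averages of increments of $\mathcal M$, with one endpoint at the midpoint and the other moving monotonically in $m$. Their $\|\cdot\|_*$ norms are thus at most twice the $3$-variation of $\mathcal M$ on the corresponding half.

Apply (F2) conditionally, first on the right half and then on the left half. Given the past at the left end of $I$, the function $W_I$ is centered and $\|W_I\|_*$ has second moment $\lesssim\eta^2$.

*Step 4: summing over scales.* At scale $\eta$, number the intervals so that $I_{-1}$ contains $0$, and let $Z_i$ be the value of $\tilde X$ at the left end of $I_i$, for $i\ge0$. Because the shift is uniform, the occupation measure of $(Z_i)$ is $\eta^{-1}$ times that of $\tilde X$. Its kernel is therefore self-adjoint for this measure. Its lifetime satisfies $(T-1)_+\le(\ell/\eta)\mathbf 1\{\ell>\eta\}$. Theorem 4.1 gives
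$$\sum_\eta\mathbb E\max_m\Big|\sum_{i\ge1}W_{I_i}(m)\Big|\lesssim\mathbb E\sum_{\eta<\ell}\eta\,(\ell/\eta)^{44/45}\lesssim\mathbb E\ell .$$

For $I\in\{I_{-1},I_0\}$, the term $W_I$ vanishes unless the midpoint lies in $(0,\ell)$. Given the process, this has probability at most $\min\{1,\ell/\eta\}$. We have $\max|L_I|\le2\mathcal M^*$, and the conditional mean of $\max|R_I|$ at the midpoint is $\lesssim\sqrt\eta$. These intervals therefore contribute at most a constant times
$$\mathbb E\Big[\mathcal M^*\sum_\eta\sqrt\eta\,\min\{1,\ell/\eta\}\Big]\lesssim\mathbb E[\mathcal M^*\sqrt\ell\,]\lesssim\mathbb E\ell .$$
Use (11) and let $q\to\infty$. ∎

**Proof of Theorem 4.3.** *Step 1: decomposition.* Apply (F3) to $e=1+v$, and intersect the resulting set with a sufficiently large sublevel set of $|g|$. We obtain a set $\mathcal C$ of positive measure on which $g$ is bounded, such that
$$c_0=\sup_{x\in\mathcal C}\mathbb E_x\sum_{t<\tau}e(X_t)<\infty .$$

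Let $(t_j)_{j\in\mathbb Z}$ be the visits to $\mathcal C$, with $t_{-1}<0\le t_0$. Write $I_j=[t_j,t_{j+1})$ and $\zeta_j=\sum_{t_j<t\le t_{j+1}}D_t$. The variables $(\zeta_j)_{j\ge0}$ are martingale differences with conditional variances at most $c_0$. The law of $X_{t_0}$ is absolutely continuous with respect to $\pi|_{\mathcal C}$, so the ergodic theorem for excursions in (F1) applies.

Define two stationary sequences by
$$z_t=\zeta_j\mathbf 1\{t=t_j\},\qquad u_t=\sum_{s=t_j}^tY_s-\zeta_j-g(X_{t_j})\qquad(t\in I_j).$$
Lemma A.1 gives $u_{t_{j+1}-1}=-g(X_{t_{j+1}})$. Hence $Y=z+\nabla u$, where $(\nabla u)_t=u_t-u_{t-1}$.

Choose $J$ with $t_J\le n<t_{J+1}$, and let $\bar z,\bar u$ be the restrictions of $z,u$ to $[t_0,t_J)$. Then
$$Y\mathbf 1_{[0,n)}=\bar z+\nabla\bar u+r.\tag{12}$$
Here $r$ consists of $Y$ on $[0,t_0)\cup[t_J,n)$, plus two bounded entries.

*Step 2: negligible terms.* By Theorem 4.2, the envelope of excursion $J$ is $o(J)$ almost surely. Thus $\sup_mQ_m(r)=o(n)$. Lemma A.1 gives $Q_m(\bar Y\mathbf 1_{[0,n)})\le mS_n^2/n=o(n)$, uniformly over $m\le n/\log^5n$.

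Let $p^{(j)}=\nabla(u\mathbf 1_{I_j})$. Over any interval, at most two of these sequences have a nonzero sum. Therefore
$$Q_m(\nabla\bar u)\le2\sum_{0\le j<J}Q_m(p^{(j)}).$$
Theorem 4.2 shows that $\sup_mQ_m(p^{(0)})$ is $\mathbb P_{\mathcal C}$-integrable. Since $p^{(0)}$ sums to zero, $Q_m(p^{(0)})\to0$ as $m\to\infty$. The ergodic theorem and dominated convergence give
$$\limsup_n\frac1n\sup_{m\ge K}Q_m(\nabla\bar u)\le2\,\mathbb E_{\mathcal C}\sup_{m\ge K}Q_m(p^{(0)})\longrightarrow0\qquad(K\to\infty).$$

*Step 3: the main term.* Define
$$\Psi_J(i)=\sum_{0\le k<j<J}\zeta_k\zeta_j\mathbf 1\{t_j-t_k\le i\},$$
which is a martingale in $J$. Then
$$Q_m(\bar z)=\sum_{0\le j<J}\zeta_j^2+\frac2m\sum_{i<m}\Psi_J(i).$$
By (F1), $n^{-1}\sum_{0\le j<J}\zeta_j^2\to\pi(\mathcal C)\,\mathbb E_{\mathcal C}\zeta_0^2=\sigma^2$.

For integers $i\ge0$ and $w\ge1$, apply Doob's inequality, and then enlarge the resulting sum to all windows of length $w$:
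$$\mathbb E\max_{J\le N}\big(\Psi_J(i+w)-\Psi_J(i)\big)^2\le4c_0\sum_{s\in\mathbb Z}\mathbb E\Big(\sum_{0\le k<N}\zeta_k\mathbf 1\{s<t_k\le s+w\}\Big)^2\le4c_0^2Nw .$$
The last step holds because the indicators are predictable.

Every interval $(0,i]$ is a disjoint union of dyadic intervals of distinct lengths. At each length, bound the maximum by the root of the sum of squares. This gives
$$\mathbb E\max_{J\le N}\ \max_{i\le N/\log^5N}|\Psi_J(i)|\lesssim c_0\log N\sqrt{N^2/\log^5N}=c_0N/\log^{3/2}N .$$
After division by $N$, this bound is summable along $N=2^k$. Hence $\max_{i\le n/\log^5n}|\Psi_J(i)|=o(n)$ almost surely. The triangle inequality for $\sqrt{Q_m}$ now proves (2). ∎

Combining (1), (2), and (4), we also obtain
$$\lim_{K\to\infty}\limsup_{n\to\infty}\max_{K\le h\le\sqrt n}|A_n(h)-\sigma^2|=0.\tag{2$'$}$$

### A.3 Proofs of Section 5

**Proof of Lemma 5.1.** *Step 1: randomness inside a block.* We claim that, for some $L$, the sum $\sum_{0<t<L}Y_t$ is not almost surely a function of $(X_0,X_L)$.

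By Assumption 1, we can fix $k$ so that the following holds for all $L>2k$. The joint law of $X_0$, $(X_k,\dots,X_{L-k})$, and $X_L$ is within $1/4$ in total variation of the product of its marginals.

Suppose the claim fails. Then there is $R$, independent of $L$, such that $\sum_{t=k}^{L-k}Y_t$ lies within $R$ of a function of $(X_0,X_L)$ with probability at least $3/4$. Under the product law, this probability tends to zero as $L\to\infty$, by (F4) and $\sigma^2>0$. This is a contradiction.

Fix such an $L$. Given $(X_{iL})_i$, the blocks $(Y_t)_{iL<t<(i+1)L}$ are independent. Draw two conditionally independent copies of each block, and choose between them with an independent fair sign $\epsilon_i$. This preserves the law of $Y$ and represents it as
$$Y=y^0+\sum_i\epsilon_id_i,$$
where $d_i$ is half the difference of the two copies of block $i$.

Call $i$ *good* if $|\sum_td_i(t)|\ge\delta$ and $\|d_i\|_1\le1/\delta$. For small $\delta>0$, the claim and the ergodic theorem show that the good indices have a positive, deterministic density. We condition on everything except the signs of the good blocks. The constants below do not depend on $K$ or $\varepsilon$, and $n$ is large.

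*Step 2: decoupling.* Let $m=\lceil\varepsilon\sqrt n\,\rceil$, and define the vector
$$\Phi(k)=\sum_{\substack{0\le a\le b<n\\ b-a\in\{2k,2k+1\}}}Y_aY_b,\qquad K\le k<m .$$
By Lemma A.1, it suffices to show that eventually $\|\Phi\|_1\ge cm\sqrt n$.

List the good blocks inside $[0,n)$ as $i_1<\dots<i_q$, where $q\ge cn$. Assign them alternately to two classes $\mathcal A$ and $\mathcal B$. For $i\in\mathcal A$ and $j\in\mathcal B$, let
$$c_{ij}(k)=\sum_{|b-a|\in\{2k,2k+1\}}d_i(a)d_j(b).$$
Take an independent copy $\epsilon'$ of the signs, and set $\chi_i=(\epsilon_i-\epsilon_i')/2$. Since $\Phi$ is quadratic in the signs,
$$\Phi(\epsilon_{\mathcal A},\epsilon_{\mathcal B})-\Phi(\epsilon'_{\mathcal A},\epsilon_{\mathcal B})-\Phi(\epsilon_{\mathcal A},\epsilon'_{\mathcal B})+\Phi(\epsilon'_{\mathcal A},\epsilon'_{\mathcal B})=4V,\qquad V=\sum_{i\in\mathcal A,\,j\in\mathcal B}\chi_i\chi_jc_{ij}.$$
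By two applications of Cauchy–Schwarz, the probability that all four vectors have $\ell^1$ norm at most $s$ is at least $\mathbb P(\|\Phi\|_1\le s)^4$. Hence
$$\mathbb P(\|\Phi\|_1\le s)^4\le\mathbb P(\|V\|_1\le s).$$

*Step 3: many pairs contribute.* The entries $c_{ij}(k)$ are bounded by $\delta^{-2}$, and they vanish unless $\big|2k-L|i-j|\big|\le L$. If $2K+2\le|i-j|\le m/L$, then
$$\sum_kc_{ij}(k)=\Big(\sum_t d_i(t)\Big)\Big(\sum_t d_j(t)\Big),$$
so $\|c_{ij}\|_2^2\ge\delta^4/(L+1)$.

There are at least $cnm$ such pairs. Indeed, $\sum_s(i_{s+r}-i_s)\le rn/L$. Thus, for a small constant $c'$ and every odd $r\in[2K+2,c'm]$, at least $q/2$ values of $s$ satisfy $r\le i_{s+r}-i_s\le m/L$. These pairs have one member in each class.

*Step 4: concentration.* Write $V=\mathsf B\chi_{\mathcal A}$, where $\mathsf B=\sum_{j\in\mathcal B}\chi_j\mathsf C_j$ and $(\mathsf C_j)_{ki}=c_{ij}(k)$. Each $\mathsf C_j$ has $O(1)$ nonzero entries in each row and column, so its operator norm is $O(1)$. The entries of $\mathsf B$ are $O(1)$, so its rows have Euclidean norm $O(\sqrt n)$.

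Step 3 gives $\mathbb E\|\mathsf B\|_F^2\ge cnm$. Changing one $\chi_j$ changes $\|\mathsf B\|_F^2$ by $O(m)$. By McDiarmid's inequality and (F5), outside an event of probability $o(n^{-8})$,
$$\|\mathsf B\|_F^2\ge cnm/2,\qquad\|\mathsf B\|_{\rm op}\le\sqrt n\log n .$$

Fix such a $\mathsf B$. Its row norms sum to at least $cm\sqrt n$, after decreasing $c$. Khintchine's inequality then gives $\mathbb E[\|V\|_1\mid\mathsf B]\ge2c_1m\sqrt n$ for a constant $c_1>0$. The map $\chi\mapsto\|\mathsf B\chi\|_1$ is convex and $\sqrt{mn}\log n$-Lipschitz. By (F6),
$$\mathbb P\big(\|V\|_1\le c_1m\sqrt n\mid\mathsf B\big)\lesssim\exp(-cm/\log^2n)=o(n^{-8}).$$
Step 2 now yields $\mathbb P(\|\Phi\|_1\le c_1m\sqrt n)=o(n^{-2})$. The Borel–Cantelli lemma finishes the proof. ∎

**Proof of Theorem 5.2.** Fix a rational $\varepsilon\in(0,1/4)$ and let $m=\lceil\varepsilon\sqrt n\,\rceil$. Choose $K$ with $2\sum_{k\ge K}\Gamma_k<c\varepsilon$, where $c$ is the constant in (3). If $M_n\ge2m$, then
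$$A_n(2m)\ge-\hat\gamma_0+2\sum_{k<K}\Big(1-\frac k{2m}\Big)\hat\Gamma_k+\sum_{K\le k<m}|\hat\Gamma_k| .$$
By (2′), the left-hand side tends to $\sigma^2$. By (3), the right-hand side has limit inferior at least $\sigma^2-2\sum_{k\ge K}\Gamma_k+c\varepsilon>\sigma^2$. Hence $M_n<2\lceil\varepsilon\sqrt n\,\rceil$ eventually. ∎

### A.4 Proofs of Section 6

**Proof of Theorem 6.1.** By Lemma 3.1, it suffices to assume $\sigma^2<\infty$ and to prove $\limsup_n\hat\sigma^2_{\rm mon}\le\sigma^2$. Fix $K$.

If $M_n<2K$, all three estimators are at most $-\hat\gamma_0+2\sum_{k<2K}|\hat\Gamma_k|$, whose limit is at most $\sigma^2$.

If $M_n\ge2K$, then Lemma 3.2 and Theorem 5.2 give, for large $n$,
$$\hat\sigma^2_{\rm mon}\le\sigma^2+9\max_{K\le h\le\sqrt n}|A_n(h)-\sigma^2| .$$
Let $n\to\infty$ and then $K\to\infty$, using (2′). ∎

**Proof of Theorem 6.2.** We show that almost surely
$$\lim_{K\to\infty}\limsup_{n\to\infty}\max_{K\le m\le\sqrt n}\Big|\sum_{|k|\le m}\hat\gamma_{|k|}-\sigma^2\Big|=0.\tag{13}$$
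The sum with $m=2M_n-1$ equals $\hat\sigma^2_{\rm pos}$. Thus the theorem follows from (13), Lemma 3.1, and Theorem 5.2, by the same two cases as above.

Let $\mathcal R_m(x,x')=\sum_{|a-b|\le m}x_ax'_b$ and $\mathcal R_m(x)=\mathcal R_m(x,x)$. By Lemma A.1, the sum in (13) equals $\mathcal R_m(Y\mathbf 1_{[0,n)})/n+o(1)$, uniformly in $m\le\sqrt n$. We use the decomposition (12).

*Step 1: square integrability.* Apply Theorem 4.2 to $\mathbf 1_{\mathcal C}-\pi(\mathcal C)$ and to $|f|-\pi(|f|)$; the conclusion is trivial for a function that vanishes almost everywhere. It follows that $\tau$ and $\sum_{t<\tau}|Y_t|$ belong to $L^2(\mathbb P_{\mathcal C})$. So does $\xi_0$, where $\xi_j=\|p^{(j)}\|_1$. In particular, $\|r\|_1=o(\sqrt n)$ almost surely.

*Step 2: sums over disjoint intervals.* We claim that there is a constant $C$ such that, almost surely for large $n$, every family of disjoint intervals $(\Lambda_i)$ satisfies
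$$\sum_i\Big[\Big(\sum_{t\in\Lambda_i}\bar z_t\Big)^2+\Big(\sum_{t\in\Lambda_i}(\nabla\bar u)_t\Big)^2\Big]\le C\Big(n+\sum_i|\Lambda_i|^2\Big).\tag{14}$$
At most two of the $p^{(j)}$ have a nonzero sum over any one interval. Hence the contribution of $\nabla\bar u$ is at most $2\sum_{0\le j<J}\xi_j^2=O(n)$.

For $\bar z$, let $b=1+\sqrt{c_0}$ and define $w_{-1}=0$ and $w_j=(w_{j-1}+|\zeta_j|-b)_+$. Under $\mathbb P_{\mathcal C}$,
$$\mathbb Ew_j^2\le\mathbb Ew_{j-1}^2-2\,\mathbb Ew_{j-1}+c_0+b^2 .$$
By stationarity, $\mathbb Ew_j$ is non-decreasing, so summing this inequality shows that it is bounded. Then $\mathbb E|\zeta_j|w_j\le c_0+\sqrt{c_0}\,\mathbb Ew_{j-1}$ is bounded too.

Starting the recursion further and further in the past gives, by monotone convergence, a stationary sequence $w_j^*\ge w_j$ with $\mathbb E|\zeta_0|w_0^*<\infty$. Hence $\sum_{0\le j<J}|\zeta_j|w_j=O(n)$ almost surely.

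Now restart the recursion from zero at the beginning of an index interval $\mathcal J$. The restarted sequence is at most $w_j$, and its square increases by at most $2|\zeta_j|w_j$ at step $j$. Therefore
$$\Big(\sum_{j\in\mathcal J}(|\zeta_j|-b)\Big)_+^2\le2\sum_{j\in\mathcal J}|\zeta_j|w_j .$$
Each $\Lambda_i$ contains at most $|\Lambda_i|$ visits to $\mathcal C$. Summing over $i$ proves (14).

*Step 3: expansion.* By (14), the sums of $\bar z+\nabla\bar u$ over windows of length at most $2\sqrt n+1$ are $O(\sqrt n)$. Removing $r$ from (12) thus changes $\mathcal R_m$ by $O(\|r\|_1\sqrt n+\|r\|_1^2)=o(n)$. With $y=2\bar z+\nabla\bar u$,
$$\mathcal R_m(\bar z+\nabla\bar u)=\sum_{0\le j<J}\zeta_j^2+2\Psi_J(m)+\sum_ty_t(\bar u_{t+m}-\bar u_{t-m-1}).$$
By the proof of Theorem 4.3, the first two terms equal $n\sigma^2+o(n)$, uniformly in $m\le\sqrt n$. It remains to bound $\sum_ty_t\bar u_{t+k}$ uniformly over $|k|\ge K$.

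Fix $\lambda>0$. By summation by parts, excursion $j$ contributes at most
$$\xi_j\max_\Lambda\Big|\sum_{t\in\Lambda}y_t\Big|,$$
where $\Lambda$ ranges over the subintervals of $I_j-k$. The intervals $I_j-k$ are disjoint, and $\sum_{0\le j<J}|I_j|^2=O(n)$. By Cauchy–Schwarz and (14), the excursions with $\xi_j>\lambda$ contribute at most
$$C'n\Big(\mathbb E_{\mathcal C}[\xi_0^2;\,\xi_0>\lambda]^{1/2}+o(1)\Big),$$
where $C'$ does not depend on $k$ or $\lambda$.

Let $u'$ equal $u$ on the excursions with $\xi_j\le\lambda$, and zero elsewhere. It is stationary and bounded by $\lambda$. Up to two bounded entries, $y$ is the restriction to $[t_0,t_J)$ of $Y+z$, which is stationary, centered, and square integrable. The terms involving $[0,t_0)$ are $o(n)$ uniformly in $k$. Lemma A.2, applied to $Y+z$ and $u'$ with sample size $t_J$, therefore shows that the remaining contribution, divided by $n$, vanishes as $n\to\infty$ and then $K\to\infty$. Letting $\lambda\to\infty$ proves (13). ∎

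Corollary 6.3 follows because geometric ergodicity implies Assumption 2.

### A.5 Auxiliary Lemmas

Besides the inequalities of Doob, Azuma, McDiarmid, and Khintchine, we use the following published facts.

- **(F1)** (Kac's formula; Meyn and Tweedie, 2009, Chapter 10.) For $h\ge0$, we have $\pi(\mathcal C)\,\mathbb E_{\mathcal C}\sum_{t<\tau}h(X_t)=\pi(h)$. Moreover, under $\mathbb P_{\mathcal C}$, the successive excursions from $\mathcal C$ form a stationary ergodic sequence.
- **(F2)** (Lépingle, 1976.) A square-integrable càdlàg martingale $\mathcal M$ satisfies $\mathbb E\,V_3(\mathcal M|_{[0,s]})^2\lesssim\mathbb E(\mathcal M_s-\mathcal M_0)^2$.
- **(F3)** (Meyn and Tweedie, 2009, Theorem 14.0.1 and Section 14.2.) If $e\ge1$ and $\pi(e)<\infty$, there is a set $\mathcal C_0$ with $\pi(\mathcal C_0)>0$ such that $\sup_{x\in\mathcal C_0}\mathbb E_x\sum_{t<\tau}e(X_t)<\infty$ whenever $\tau$ is the return time to a set of positive $\pi$-measure.
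- **(F4)** (Kipnis and Varadhan, 1986.) For the stationary chain with $\sigma^2<\infty$, $S_n/\sqrt n$ converges in law to $\mathcal N(0,\sigma^2)$.
- **(F5)** (Tropp, 2012.) For $d_1\times d_2$ matrices $\mathsf C_j$ and independent fair signs $\epsilon_j$, we have $\mathbb P(\|\sum_j\epsilon_j\mathsf C_j\|_{\rm op}\ge s)\le(d_1+d_2)\exp(-s^2/(2\sum_j\|\mathsf C_j\|_{\rm op}^2))$.
- **(F6)** (Talagrand, 1995.) A convex $1$-Lipschitz function of independent $[-1,1]$-valued variables deviates from its mean by more than $s$ with probability $\lesssim\exp(-cs^2)$, for a universal $c>0$.

**Lemma A.1** (Martingale representation). *Under Assumption 1, let $\sigma^2<\infty$. There are measurable real functions $g$ and $H$ with the following properties.*

1. *$H(x,y)=g(y)-g(x)+f(x)$ for $\pi(dx)P(x,dy)$-almost all $(x,y)$.*
2. *For every $x$, $\int H(x,y)P(x,dy)=0$ and $v(x)=\int H(x,y)^2P(x,dy)<\infty$. Moreover, $\pi(v)=\sigma^2$.*
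3. *With $D_t=H(X_{t-1},X_t)$ and $\tilde D_t=H(X_t,X_{t-1})$,*
$$Y_{t-1}=\tfrac12(D_t+\tilde D_t)-\tfrac12(Y_t-Y_{t-1}).\tag{15}$$
4. *Almost surely, $\max_{k\le n}S_k^2=o(n\log^2n)$ and $n\hat\gamma_k=\sum_{0\le t<n-k}Y_tY_{t+k}+o(\log^2n)$, uniformly in $k$.*

*Proof.* Let $f_j$ be the spectral projection of $f$ onto $[-1,1-1/j]$. Set $g_j=(I-P)^{-1}f_j$ and
$$H_j(x,y)=g_j(y)-Pg_j(x)=g_j(y)-g_j(x)+f_j(x).$$
For $j<k$, the squared norm of $H_k-H_j$ in $L^2(\pi P)$ is the integral of $(1+\lambda)/(1-\lambda)$ over $(1-1/j,1-1/k]$ against $\varrho$. Hence $H_j$ converges to a conditionally centered $H$ of squared norm $\sigma^2$. Setting $H(x,\cdot)=0$ on a $\pi$-null set gives property 2.

For each fixed $s$, telescoping shows that $g_j(X_s)-g_j(X_0)$ is Cauchy in $L^2$. The law of $(X_0,X_s)$ converges to $\pi\otimes\pi$ in total variation. Therefore $g_j(y)-g_j(x)$ is Cauchy in $\pi\otimes\pi$-measure. Along a subsequence, and for a suitable $x_0$, the functions $g_j-g_j(x_0)$ converge $\pi$-almost everywhere to some $g$. This proves property 1, and property 3 follows by reversibility.

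The $D_t$ are martingale differences, and the $\tilde D_t$ are martingale differences in reversed time. By (15) and Doob's inequality, $\mathbb E\max_{k\le n}S_k^2=O(n)$. The Borel–Cantelli lemma along powers of two gives the first part of property 4. Centering changes $n\hat\gamma_k$ by at most $4\max_{j\le n}S_j^2/n$, which gives the second part. ∎

**Lemma A.2** (Distant lags). *Under Assumption 1, let $a_t$ and $b_t$ be the time shifts of two square-integrable functions of the stationary trajectory, with $\mathbb Ea_0=0$. Then, almost surely,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{|k|\ge K}\frac1n\Big|\sum_{t:\ 0\le t,\,t+k<n}a_tb_{t+k}\Big|=0 .$$

*Proof.* The partial sums of $a$ are $o(n)$, so we may center $b$. By symmetry, it then suffices to consider $k\ge K$. By Cauchy–Schwarz and the ergodic theorem, the limit superior is continuous in $a_0,b_0\in L^2$, uniformly in $K$. We may thus assume that $a_t$ and $b_t$ are bounded centered functions of $(X_{t-s},\dots,X_{t+s})$.

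For $K>2s$, let $b'_t=\mathbb E[b_t\mid X_j,\ j\le t-K+s]$. The contribution of $b'$ is at most $\|a_0\|_2\|b'_0\|_2+o(1)$, uniformly in $k$. By Assumption 1, $\|b'_0\|_2\to0$ as $K\to\infty$.

For $k\ge K$, the terms $a_{t-k}(b_t-b'_t)$ are bounded martingale differences along each residue class of $t$ modulo $K$. Azuma's inequality, a union bound over $k<n$, and the Borel–Cantelli lemma show that their sum is almost surely $o(n)$, uniformly in $k$. ∎
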